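# A UNIFIED PROOF OF THE COVERAGE EXPANSIONS FOR BOOTSTRAP STEIN CONFIDENCE SETS AT A REGULAR LEVEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cheung, Lee and Young (2006) expanded the coverage probabilities of confidence sets built from a generalized Stein estimator, which shrinks towards a subspace $\mathbb L$, by the $m$ out of $n$ and adaptive parametric bootstraps and their iterates. We deduce their five fixed-parameter theorems, with the same coefficients and remainders, from one rule: in a coverage probability, the estimate inside a bootstrap critical value may be replaced by a single non-random point. Iterating the bootstrap amounts to applying the rule twice. Counterexamples show that the printed hypotheses do not suffice for the expansions, so we add an explicit regularity condition on the root at its limiting quantile. When the mean lies in $\mathbb L$, this condition requires $\mathbb L$ to have codimension at least two. For spherical confidence sets it requires nothing else. When the mean lies outside $\mathbb L$, the two adaptive results need only four and five moments in place of exponential moments.

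*Key words and phrases:* Calibration, confidence set, coverage error, iterated bootstrap, $m$ out of $n$ parametric bootstrap, Stein estimator.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are sampled independently from $p(\cdot-\theta)$, where $p$ is a known density on $\mathbb R^d$ with mean zero. A generalized Stein estimator moves the sample mean towards a proper subspace $\mathbb L$, in the manner of James and Stein (1961). Its limit law depends on whether $\theta\in\mathbb L$, and the ordinary parametric bootstrap is inconsistent on $\mathbb L$.

Beran (1997) discussed two remedies in a normal model: smaller resamples, and an adaptively chosen resampling centre. Cheung, Lee and Young (2006), henceforth CLY, treated both in general and calibrated them by a second level of resampling, following Beran (1987) and Hall and Martin (1988). Their main results are the coverage expansions in their Theorems 1 to 5. Their proof, the only one we know of, runs through eight calculations, according to the procedure, the number of levels and the position of $\theta$.

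We replace these calculations by one substitution rule, Lemma 1. If a critical value is nearly an affine function of the estimate, then its coverage is found by evaluating that function at a fixed point $\theta+n^{-1/2}\rho$. A parametric bootstrap quantity is a population quantity evaluated at the estimate, so the double bootstrap needs no expansion of its own. For certain affine functions $b_k$, the leading coverage errors of the non-iterated and iterated sets are
$$b_n(\theta)-b_m(\theta_1)\qquad\text{and}\qquad b_n(\theta)-b_m(\theta_1)-b_M(\theta_1)+b_L(\theta_2).$$
Here $m,M,L$ are the resample sizes, $\theta_1=\theta+n^{-1/2}\rho$ and $\theta_2=\theta_1+M^{-1/2}\rho$. These two expressions give every assertion except the two exponential bounds, which follow, as in CLY, from an exact pivot.

The rule rests on one estimate for normal integrals, Lemma 2, which we prove. It takes the place of the steps at which CLY move an $O_p$ remainder out of a probability without proof. Those steps need more than the printed hypotheses, under which Theorem 1 is false (Section 5). We therefore assume throughout a further condition, (C3), on regularity of the root at one level. We do not claim that it is the weakest possible. The moving-parameter results in Section 5 of CLY are not considered.

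Several ingredients are known. The plug-in view of bootstrap iteration is that of Beran (1987, 1988). A conditional mean on the boundary of an event is the usual first-order term of the delta method, and appears in CLY; see Hall (1992) for the general technique. Uryas'ev (1994) expresses derivatives of probabilities through surface integrals. Shimodaira (2014) studies double bootstrap tests in a normal model by shifting surfaces. Our contribution is the reduction of all five theorems to one rule, and its proof.

Section 2 gives notation and conditions. Sections 3 and 4 state the theorems, numbered as in CLY. Section 5 examines (C3). The proofs are in the Appendix.

## 2. Stein Estimation and Regularity Conditions

Let $J$ be the orthogonal projection onto $\mathbb L^\perp$. Fix $c\ge0$, $\delta\in\{0,1\}$ and $\alpha\in(0,1)$, and put $\gamma(z)=c\|Jz\|^{-2}Jz$. For a sample of any size $k$ from $p(\cdot-\vartheta)$, with mean $\bar X$, write
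$$Z_k=k^{1/2}(\bar X-\vartheta),\qquad T_k=\bar X-k^{-1}\gamma(\bar X),\qquad Y=\bar X-\delta k^{-1}\gamma(\bar X).$$
Thus $T_k$ is the Stein estimator, and $Y$ will be the resampling centre. Given $f:\mathbb R^d\to\mathbb R$, the root is $R_k=f(k^{1/2}(T_k-\vartheta))$. Its $\beta$th quantile is $q_k(\beta,\vartheta)$. Inverses of nondecreasing functions are generalized inverses.

The conditions of CLY are:

**(C1)** $p$ has a finite fourth moment;

**(C2)** $f$ is twice continuously differentiable off a closed null set $E$.

Let $\Sigma$ be the covariance matrix of $p$, and let $Z\sim N_d(0,\Sigma)$ have density $\phi$. We use the classical Edgeworth expansion in variation norm (Bhattacharya and Rao (1976), Theorem 19.5). If the density $p$ has a finite moment of integer order $s\ge3$, then the density $p_k$ of $Z_k$ satisfies
$$\int\Big|p_k-\Big(1+\sum_{i=1}^{s-2}k^{-i/2}P_i\Big)\phi\Big|=o(k^{-(s-2)/2}),\tag{1}$$
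where $P_i$ is a polynomial of degree at most $3i$ determined by $p$.

Put $\Psi(z,\nu)=f(z-\gamma(z+\nu))$ and $\Psi_2=\partial\Psi/\partial\nu$. Let $G$ and $H$ be the distribution functions of $f(Z)$ and $\Psi(Z,0)$. By (1), their first Edgeworth corrections are
$$g(y)=\int_{f(z)\le y}P_1\phi,\qquad h(y)=\int_{\Psi(z,0)\le y}P_1\phi.$$
The other coefficients of CLY are
$$D(y)=H'(y)\,\mathbb E[\Psi_2(Z,0)\mid\Psi(Z,0)=y],\qquad \tilde D(y)=G'(y)\,\mathbb E[\nabla f(Z)\mid f(Z)=y],$$
$$r_\delta(y)=\mathbb E[Z-\delta\gamma(Z)\mid\Psi(Z,0)=y].$$

We use one notation for the two positions of $\theta$.

(i) If $J\theta=0$, let $w(z)=z-\gamma(z)$ and $F=H$.

(ii) If $J\theta\ne0$, let $w(z)=z$ and $F=G$.

In either case put $\psi=f\circ w$ and $x=F^{-1}(\alpha)$. Let $\mu_y$ be surface measure on $\{\psi=y\}\setminus w^{-1}(E)$, weighted by $\phi/\|\nabla\psi\|$. The next condition makes (C2) quantitative near the level $x$.

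**(C3)** The function $f$ is locally Lipschitz, and the following hold for some $K\ge0$ and some open interval $I\ni x$, with $N(z)=(1+\|z\|^2)(1+\|w(z)\|)^{K+1}$.

- (a) *Growth.* On $f^{-1}(I)\setminus E$, both $\nabla f(t)$ and $\nabla^2f(t)$ are $O((1+\|t\|)^K)$. In case (i), $\operatorname{rank}J\ge2K+2$.
- (b) *Regular level.* On $\psi^{-1}(I)\setminus w^{-1}(E)$ there is a $C^1$ vector field $V$ with $V^{\rm T}\nabla\psi=1$, such that $V$, $w'V$ and $\operatorname{div}V$ are bounded. Also $\mu_x\neq0$.
- (c) *Conditional moments.* For each $C$, uniformly in $y\in I$, the integral $\int N^2e^{C\|z\|}d\mu_y$ is $O(1)$, and its part over $E_t=\{z:\operatorname{dist}(w(z),E)\le tN(z)\}$ is $O(t)$.

Since $w'$ is almost everywhere nonsingular, $w^{-1}(E)$ is null. The coarea formula therefore gives $\phi\,dz=d\mu_y\,dy$ on $\psi^{-1}(I)$. In particular $F$ is continuous on $I$ and $F(x)=\alpha$. Conditional expectations given $\psi(Z)=y$ are, as usual, averages with respect to $\mu_y$.

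## 3. First Approach: $m$ out of $n$ Parametric Bootstrap

In the statements below, $Y$ is computed from the observed sample of size $n$. In case (ii) we abbreviate
$$\Gamma=g(x)+c\|J\theta\|^{-2}(J\theta)^{\rm T}\tilde D(x).$$

### 3.1. Non-iterated version

Resamples of size $m$ from $p(\cdot-Y)$ produce the set
$$\mathcal S_m(\beta)=\{\vartheta:f(n^{1/2}(T_n-\vartheta))\le q_m(\beta,Y)\}.$$

**Theorem 1.** *Assume* (C1)–(C3), $m\to\infty$ *and* $m=o(n)$.

(i) *If* $J\theta=0$,
$$\mathbb P\{\theta\in\mathcal S_m(\alpha)\}=\alpha+(m/n)^{1/2}D(x)^{\rm T}r_\delta(x)-m^{-1/2}h(x)+O(m/n+1/m).$$

(ii) *If* $J\theta\ne0$,
$$\mathbb P\{\theta\in\mathcal S_m(\alpha)\}=\alpha-(m^{-1/2}-n^{-1/2})\Gamma+O(1/m).$$

The choice $m\propto n^{1/2}$ gives error $O(n^{-1/4})$ in both cases.

### 3.2. Iterated version

For sample size $k$, resample size $j$ and true mean $\vartheta$, the coverage function of this procedure is
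$$\pi_{k,j}(\beta,\vartheta)=\mathbb P_\vartheta\{R_k\le q_j(\beta,Y)\},$$
where $Y$ is computed from the sample of size $k$. Two nested levels of resampling, of sizes $M$ and $L$, compute exactly $\pi_{M,L}(\beta,\cdot)$ at the observed $Y$. Inverting in $\beta$ gives the two calibrated sets of CLY:
$$\mathcal S^\dagger_{m,M,L}(\alpha)=\mathcal S_m\big(\pi_{M,L}^{-1}(\alpha,Y)\big),\qquad \mathcal S^*_{m,\ell}(\alpha)=\mathcal S^\dagger_{m,m,\ell}(\alpha).$$

**Theorem 2.** *To the conditions of Theorem 1 add* $\ell\to\infty$ *and* $\ell=o(m)$.

(i) *If* $J\theta=0$,
$$\begin{aligned}\mathbb P\{\theta\in\mathcal S^*_{m,\ell}(\alpha)\}={}&\alpha+\{2(m/n)^{1/2}-(\ell/m)^{1/2}\}D(x)^{\rm T}r_\delta(x)\\&+(\ell^{-1/2}-m^{-1/2})h(x)+O(1/\ell+m/n+\ell/m).\end{aligned}$$

(ii) *If* $J\theta\ne0$,
$$\mathbb P\{\theta\in\mathcal S^*_{m,\ell}(\alpha)\}=\alpha-(2m^{-1/2}-n^{-1/2}-\ell^{-1/2})\Gamma+O(1/\ell).$$

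**Theorem 3.** *To the conditions of Theorem 1 add* $L\to\infty$, $L=o(M)$ *and* $M=o(n)$.

(i) *If* $J\theta=0$,
$$\begin{aligned}\mathbb P\{\theta\in\mathcal S^\dagger_{m,M,L}(\alpha)\}={}&\alpha+\{(m/n)^{1/2}+(M/n)^{1/2}-(L/M)^{1/2}\}D(x)^{\rm T}r_\delta(x)\\&+(L^{-1/2}-m^{-1/2})h(x)+O\big((m+M)/n+L/M+1/L+1/m\big).\end{aligned}$$

(ii) *If* $J\theta\ne0$,
$$\mathbb P\{\theta\in\mathcal S^\dagger_{m,M,L}(\alpha)\}=\alpha-(m^{-1/2}+M^{-1/2}-n^{-1/2}-L^{-1/2})\Gamma+O(1/L+1/m).$$

The choice $L=m\propto n^{1/3}$, $M=(mn)^{1/2}$ made by CLY gives error $O(n^{-1/3})$ in both cases.

## 4. Second Approach: Adaptive Parametric Bootstrap

Fix $r\in(0,1/2)$. The resampling centre is now $\hat\theta_n=\bar X-J\bar X$ if $\|J\bar X\|\le n^{-r}$, and $\hat\theta_n=\bar X$ otherwise.

### 4.1. Non-iterated version

Put $\mathcal I(\beta)=\{\vartheta:f(n^{1/2}(T_n-\vartheta))\le q_n(\beta,\hat\theta_n)\}$.

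**Theorem 4.** *Assume* (C1)–(C3).

(i) *If $J\theta=0$ and the cumulant generating function of $p$ is finite near the origin, then $\mathbb P\{\theta\in\mathcal I(\alpha)\}=\alpha+O(e^{-An^{1-2r}})$ for some $A>0$.*

(ii) *If $J\theta\ne0$, then $\mathbb P\{\theta\in\mathcal I(\alpha)\}=\alpha+O(n^{-1})$.*

### 4.2. Iterated version

The coverage function is $\tilde\pi(\beta,\vartheta)=\mathbb P_\vartheta\{R_n\le q_n(\beta,\hat\theta_n)\}$, and the calibrated set is $\mathcal I^*(\alpha)=\mathcal I(\tilde\pi^{-1}(\alpha,\hat\theta_n))$.

**Theorem 5.** *Assume* (C1)–(C3).

(i) *If $J\theta=0$ and the cumulant generating function of $p$ is finite near the origin, then $\mathbb P\{\theta\in\mathcal I^*(\alpha)\}=\alpha+O(e^{-An^{1-2r}})$ for some $A>0$.*

(ii) *If $J\theta\ne0$ and $p$ has a finite fifth moment, then $\mathbb P\{\theta\in\mathcal I^*(\alpha)\}=\alpha+O(n^{-3/2})$.*

CLY assume a finite cumulant generating function in both parts of both theorems.

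## 5. Scope of Condition (C3)

Nothing in this section is used in the proofs.

### 5.1. Roots that satisfy the condition

*Compact contours.* Let $f$ be locally Lipschitz, with $f^{-1}(\bar I)$ compact and disjoint from $E$. In case (i) let $\operatorname{rank}J\ge2$. Then (C3) holds as soon as $\nabla\psi\ne0$ on $\{\psi=x\}$: shrink $I$, take $K=0$ and $V=\nabla\psi/\|\nabla\psi\|^2$, and use compactness.

This covers the spherical sets, $f=\|\cdot\|$, for every $\alpha$. Indeed $\nabla\psi=w'w/\|w\|$. In case (i), $w'$ fixes $w-Jw$ and multiplies $Jw$ by $1+c\|Jz\|^{-2}$, so this gradient does not vanish.

*Linear roots.* Let $f(t)=a^{\rm T}t$ with $a\ne0$, and take $K=0$ and $E=\emptyset$. In case (i) let $\operatorname{rank}J\ge3$. If $w$ is the identity, a constant $V$ satisfies (b). If $a\not\perp\mathbb L$, a constant $V\in\mathbb L$ does.

In the remaining case suppose $\alpha\ne1/2$, so that $x\neq0$ by symmetry. As $\psi(z)=(1-c\|Jz\|^{-2})a^{\rm T}Jz$, the quantity $\|Jz\|^2$ stays away from $c$ when $\psi$ is near $x$. The eigenvalues of the symmetric matrix $w'$ on $\mathbb L^\perp$ are $1\pm c\|Jz\|^{-2}$. Hence $\|\nabla\psi\|$ and $\|w'\|$ have exact order $1+\|Jz\|^{-2}$, while $\nabla^2\psi=O(\|Jz\|^{-3})$. So $V=\nabla\psi/\|\nabla\psi\|^2$ satisfies (b).

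In each of these cases, flowing along $V$ as in (11) below bounds the integral in (c) by a multiple of $\mathbb E[N(Z)^2e^{C'\|Z\|}]$, which is finite.

### 5.2. Failure under (C1) and (C2) alone

A constant $f$ gives coverage one. In the next two examples all the coefficients are smooth and $F'>0$, yet Theorem 1 fails. Take $p$ standard normal, $\mathbb L=\{0\}$, $c=1$ and $m\sim n^{1/2}$. Let $\Phi$ be the standard normal distribution function.

*Part* (i). Let $d=1$, $\theta=0$, $f(t)=t$, $\delta=1$ and $\alpha\ne1/2$. If $z_-<-\nu<z_+$ solve $\Psi(z,\nu)=y$, then
$$\mathbb P\{\Psi(Z,\nu)\le y\}=\Phi(z_-)+\Phi(z_+)-\Phi(-\nu).$$
The derivative in $\nu$ at zero is $\Phi'(0)-D(y)$. The $\alpha$th quantile $q(\nu)$ is bounded by tightness, is smooth near zero, and has $q'(0)=\{D(x)-\Phi'(0)\}/H'(x)$. With $\epsilon=(m/n)^{1/2}$, the coverage is therefore
$$\mathbb P\{w(Z)\le q(\epsilon w(Z))\}=\alpha+\epsilon x\{D(x)-\Phi'(0)\}+O(\epsilon^2).$$
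Since $h=0$ and $r_1(x)=x\ne0$, this contradicts (i).

*Part* (ii). Let $d\ge2$, $\theta=(1,0,\dots,0)^{\rm T}$ and $f(t)=t_2+1\{t_1>0\}$. Then $\Gamma=0$, so (ii) asserts an error $O(1/m)$. Uniformly for $\|\vartheta-\theta\|\le n^{-1/4}$, we have $m^{1/2}(T_m-\vartheta)=Z-m^{-1/2}(\theta+o(1))$ outside an event of probability $o(m^{-1/2})$. Hence
$$\mathbb P_\vartheta(R_m\le y)=G(y)+m^{-1/2}\Phi'(0)\{\Phi(y)-\Phi(y-1)\}+o(m^{-1/2}).$$
The law of $R_n$ is $G+O(n^{-1/2})$, so the coverage error has exact order $m^{-1/2}$.

## A. Appendix

Constants in $O(\cdot)$ may depend on $p,f,J,c,r,\theta,\alpha$ and on the constants in the hypotheses of the statement at hand. They never depend on sample sizes, $\vartheta$, $\epsilon$ or the data.

An estimate with remainder $O(t^2)$ is asserted only when $t$ is below a small constant of the same kind. For random $U$, a remainder $O(\epsilon^2U^2)$ is thus a sure bound on those samples for which $\epsilon U$ is small. It imposes nothing on the other samples.

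### A.1. The substitution rule

We work in three settings. In each, $e_k(\vartheta)$ measures the distance from the limiting problem, and $\eta_{k,j}$ the effect of resampling $j\le k$ observations.

| Setting | Assumptions | $e_k(\vartheta)$ | $\eta_{k,j}$ |
|---|---|---|---|
| I | $J\theta=0$ | $k^{-1/2}+k^{1/2}\Vert\vartheta-\theta\Vert$ | $j^{-1/2}+(j/k)^{1/2}$ |
| II | $J\theta\ne0$ | $k^{-1/2}+\Vert\vartheta-\theta\Vert$ | $j^{-1/2}$ |
| III | $J\theta\ne0$, five moments, $\delta=0$, all sample sizes equal to $n$ | $(n^{-1/2}+\Vert\vartheta-\theta\Vert)^{3/2}$ | $n^{-3/4}$ |

Setting III serves only Theorem 5(ii). For a sample of size $k$ from $p(\cdot-\vartheta)$, put $S=k^{1/2}(Y-\vartheta)$ and $U=1+\|S\|+\|Z_k\|^2$. If $e_k(\vartheta)+\eta_{k,j}=O(\epsilon)$, the triangle inequality gives
$$e_j(Y)=O(\epsilon U),\qquad e_j(\vartheta+k^{-1/2}t)=O(\epsilon)\quad\text{for bounded }t.\tag{2}$$

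**Lemma 1.** *Assume* (C1)–(C3). *In each setting there are $x_0\in\mathbb R$, $\kappa>0$, $\rho\in\mathbb R^d$ and affine functions $b_k=O(e_k)$ with the following property. Let $e_k(\vartheta)=O(\epsilon)$, and let $\Lambda$ be a non-random affine function that is $O(\epsilon)$ within distance $k^{-1/2}$ of $\vartheta$. If a critical value $\tau=\tau(\bar X)$ satisfies*
$$\kappa(\tau-x_0)=\Lambda(Y)+O(\epsilon^2U^2),$$
*then*
$$\mathbb P_\vartheta(R_k\le\tau)=\alpha+b_k(\vartheta)+\Lambda(\vartheta+k^{-1/2}\rho)+O(\epsilon^2).$$
*In Setting* I, *$\rho=r_\delta(x)$ and $b_k(\vartheta)=k^{-1/2}h(x)-k^{1/2}D(x)^{\rm T}(\vartheta-\theta)$. In Setting* II, *$b_k(\vartheta)=k^{-1/2}\Gamma$. In Setting* III, *$x_0,\kappa,\rho$ depend on $n$, and $\kappa,1/\kappa,\rho$ are bounded.*

We deduce the theorems first, and prove the lemma in Sections A.4 and A.5.

### A.2. Proofs of Theorems 1, 2 and 3

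Suppose that a nondecreasing function equals $t+l+O(\epsilon^2)$ for $t=O(\epsilon)$, where $l=O(\epsilon)$. Then its inverse equals $t-l+O(\epsilon^2)$ for $t=O(\epsilon)$, as is seen by evaluating the function at $t-l\pm C\epsilon^2$.

*Quantiles.* Apply Lemma 1 with $\tau$ and $\Lambda$ constant, and invert. If $e_j(\vartheta)+|\beta-\alpha|=O(\epsilon)$, then
$$\kappa\{q_j(\beta,\vartheta)-x_0\}=\beta-\alpha-b_j(\vartheta)+O(\epsilon^2).\tag{3}$$

*One level.* Let $e_k(\vartheta)+\eta_{k,j}+|\beta-\alpha|=O(\epsilon)$. By (2), we may use (3) at the point $Y$, with $\epsilon U$ in place of $\epsilon$. Thus Lemma 1 applies to $\tau=q_j(\beta,Y)$ with $\Lambda=\beta-\alpha-b_j$, and
$$\pi_{k,j}(\beta,\vartheta)=\beta+b_k(\vartheta)-b_j(\vartheta+k^{-1/2}\rho)+O(\epsilon^2).\tag{4}$$

*Two levels.* Let $Y$ and $U$ come from the observed sample, and put $\epsilon=\eta_{n,m}+\eta_{n,M}+\eta_{M,L}$. By (2), we may use (4) for $\pi_{M,L}$ at the point $Y$, with $\epsilon U$ in place of $\epsilon$. Inversion gives
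$$\hat\beta:=\pi^{-1}_{M,L}(\alpha,Y)=\alpha-b_M(Y)+b_L(Y+M^{-1/2}\rho)+O(\epsilon^2U^2).$$
By (2) and (3), Lemma 1 now applies to $\tau=q_m(\hat\beta,Y)$ with
$$\Lambda(y)=-b_m(y)-b_M(y)+b_L(y+M^{-1/2}\rho).$$
Writing $\theta_1=\theta+n^{-1/2}\rho$ and $\theta_2=\theta_1+M^{-1/2}\rho$, we obtain
$$\mathbb P\{\theta\in\mathcal S^\dagger_{m,M,L}(\alpha)\}=\alpha+b_n(\theta)-b_m(\theta_1)-b_M(\theta_1)+b_L(\theta_2)+O(\epsilon^2).\tag{5}$$

Insert the functions $b_k$ of Settings I and II. Theorem 1 is (4) with $(k,j,\beta,\vartheta)=(n,m,\alpha,\theta)$ and $\epsilon=\eta_{n,m}$. Theorem 3 is (5), and Theorem 2 is its case $M=m$, $L=\ell$. The only terms not displayed in the theorems occur in Setting I. They are multiples of $n^{-1/2}\le\eta_{n,m}^2$, $M^{-1/2}\le\eta_{M,L}^2$ and $(L/n)^{1/2}\le\eta_{n,M}\eta_{M,L}$, and so belong to the remainders. ∎

### A.3. Proofs of Theorems 4 and 5

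Let $J\theta\ne0$ and take $\delta=0$. In Settings II and III, whenever $\epsilon U$ is small, $n$ is large and $\bar X$ is close to $\theta$, so that $\hat\theta_n=\bar X=Y$. Section A.2 used the critical values only on such samples. Hence (4) and (5), with all sample sizes equal to $n$, hold for the adaptive procedure.

In Setting II the function $b_n$ is constant, so (4) gives Theorem 4(ii). In Setting III, (5) reads
$$\mathbb P\{\theta\in\mathcal I^*(\alpha)\}=\alpha+b_n(\theta)-2b_n(\theta+n^{-1/2}\rho)+b_n(\theta+2n^{-1/2}\rho)+O(n^{-3/2}).$$
The second difference of an affine function vanishes, which gives Theorem 5(ii).

Now let $J\theta=0$. Under every $\vartheta\in\mathbb L$, the root $R_n=\psi(Z_n)$ has the same distribution function $H_n$. Also $\hat\theta_n\in\mathbb L$ except with probability
$$\zeta_n=\mathbb P(\|JZ_n\|>n^{1/2-r})=O(e^{-An^{1-2r}}).$$
This is Chernoff's bound, applied to each coordinate, whose cumulant generating function is $O(t^2)$ near zero.

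The function $H_n$ is continuous on $I$ and tends to $H$, and $H'(x)>0$ by Section A.4. So $H_n(H_n^{-1}(\beta))=\beta$ for $\beta$ near $\alpha$ and $n$ large. For such $\beta$ it follows that
$$|\tilde\pi(\beta,\vartheta)-\beta|\le\zeta_n\qquad\text{for all }\vartheta\in\mathbb L,$$
which proves Theorem 4(i). It also shows that, when $\hat\theta_n\in\mathbb L$, the calibrated critical value lies between $H_n^{-1}(\alpha-\zeta_n)$ and $H_n^{-1}(\alpha+\zeta_n)$. The coverage of $\mathcal I^*(\alpha)$ is therefore within $2\zeta_n$ of $\alpha$. ∎

### A.4. An estimate for normal integrals

**Lemma 2.** *Assume* (C2) *and* (C3). *Let $y$ lie in a fixed compact subset of $I$, and let $Q$ be a polynomial of degree at most six with $O(1)$ coefficients. Let $u(z)\in\mathbb R^d$ be affine in $z$, and $a(z)\in\mathbb R$ affine in $(z,w(z))$, both with $O(\epsilon)$ coefficients. Suppose that, where $\epsilon N(z)$ is small, the Borel set $B$ is given by an inequality*
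$$f\big(w(z)-u(z)+O(\epsilon^2(1+\|z\|^2))\big)\le y+a(z)+O(\epsilon^2N(z)^2).\tag{6}$$
*Then, with $v=a+u^{\rm T}\nabla f(w)$,*
$$\int_BQ\phi=\int_{\psi\le y}Q\phi+\int vQ\,d\mu_y+O(\epsilon^2).\tag{7}$$

*Proof.* We discard two negligible sets and then integrate along the flow of $V$.

By (C3)(a), $f$ truncated to $\bar I$ has Lipschitz constant $O((1+\|w\|)^K)$ on the unit ball about $w$. So, where $\epsilon N$ is small, $B$ and $\{\psi\le y\}$ differ only within a shell $|\psi-y|\le C_0\epsilon N$. Enlarge $C_0$ so that also $|v|\le C_0\epsilon N$ on $\{\psi=y\}$. Fix a small $\lambda>0$.

First,
$$\int_{\epsilon N>\lambda}|Q|\phi=O(\epsilon^2).\tag{8}$$
In case (ii), and in case (i) for $\|Jz\|\ge1$, this holds because $N$ is bounded by a polynomial. Otherwise $\epsilon N>\lambda$ confines $Jz$ to a ball whose radius is $\epsilon^{1/(K+1)}$ times a polynomial in $\|z-Jz\|$, and $\operatorname{rank}J\ge2K+2$.

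Second, a point of the shell at level $y+s$ satisfies $1\le N^2\min(1,C_0^2\epsilon^2/s^2)$. By (C3)(c),
$$\int_{\text{shell}\,\cap\,E_{\epsilon/\lambda}\,\cap\,\{\epsilon N\le\lambda\}}|Q|\phi=O(\epsilon)\int_{\mathbb R}\min(1,\epsilon^2/s^2)\,ds=O(\epsilon^2).\tag{9}$$

Call $z\in\{\psi=y\}$ *good* if $\epsilon N(z)\le2\lambda$ and $z\notin E_{\epsilon/(4\lambda)}$. Through each good point draw the arc
$$\dot z_s=V(z_s),\qquad z_0=z,\qquad|s|\le2C_0\epsilon N(z).$$
On it $\psi(z_s)=y+s$, and both $z_s$ and $w(z_s)$ move at bounded speed. For small $\lambda$ the arc therefore exists, $N$ varies along it by a factor of at most two, and $w(z_s)$ stays at distance at least $\epsilon N(z)/(8\lambda)$ from $E$. The arcs are disjoint. The same bounds, applied to the reversed flow, show that they cover the part of the shell not discarded in (8) and (9).

On an arc we may expand $f$ in (6) to second order, since for small $\lambda$ the displaced argument stays in $f^{-1}(I)\setminus E$. The derivative of $v$ along the arc is $O(\epsilon N)$. Hence
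$$z_s\in B\iff s\le v(z)+O(\epsilon^2N(z)^2).\tag{10}$$
By Liouville's formula, in the coordinates $(z,s)$ the normal measure is $\omega(z,s)\,ds\,\mu_y(dz)$, where
$$\omega(z,s)=\frac{\phi(z_s)}{\phi(z)}\exp\int_0^s\operatorname{div}V(z_t)\,dt=\exp O\big(|s|(1+\|z\|)\big).\tag{11}$$
Thus $Q(z_s)\omega(z,s)=Q(z)+O(|s|e^{C\|z\|})$. By (10), the arc through $z$ contributes
$$v(z)Q(z)+O(\epsilon^2N(z)^2e^{C\|z\|})$$
to $\int_BQ\phi-\int_{\psi\le y}Q\phi$. Integrate over the good points, using (C3)(c).

Finally, the other points contribute only $O(\epsilon^2)$ to $\int vQ\,d\mu_y$, again by (C3)(c). Indeed $v=O(\epsilon^2N^2)$ where $\epsilon N>2\lambda$, and $v=O(\epsilon N)$ on $E_{\epsilon/(4\lambda)}$. ∎

We record two facts. Taking $Q=1$, $u=0$ and $a$ constant gives $F(y+a)=F(y)+a\mu_y(\mathbb R^d)+O(a^2)$, locally uniformly in $y\in I$. So $F'(y)=\mu_y(\mathbb R^d)$ is continuous, and $F'(x)>0$.

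Next, in case (i) the divergence theorem gives
$$\int_{\psi\le x}\nabla\phi=\int\nabla\psi\,d\mu_x.\tag{12}$$
The surface integral converges because $\nabla\psi=O(N^2)$. The boundary is $C^2$ away from $\mathbb L$ and $\{\psi=x\}\cap w^{-1}(E)$, and both these sets have $(d-1)$-dimensional measure zero. For the first this is because $\operatorname{rank}J\ge2$. For the second, the calculation in (9) shows that the $\epsilon$-neighbourhood of any compact part has volume $O(\epsilon^2)$.

### A.5. Proof of Lemma 1

Put $\nu=k^{1/2}(\vartheta-\theta)$, and define $\xi$, $u$, $\sigma$ and $Q$ as follows.

| Setting | $\xi$ | $u(z)$ | $\sigma(z)$ | $Q(z)$ |
|---|---|---|---|---|
| I | $Z_k+\nu$ | $\nu$ | $(1-\delta)z+\delta w(z)$ | $1+k^{-1/2}P_1(z)+\nu^{\rm T}\Sigma^{-1}z$ |
| II | $Z_k$ | $k^{-1/2}\gamma(\theta)$ | $z$ | $1+k^{-1/2}P_1(z)$ |
| III | $Z_n-n^{-1/2}\gamma(\theta)$ | $n^{-1}\gamma'(\theta)(\nu+z)$ | $z+n^{-1/2}\gamma(\theta)$ | $Q_n(z)$ |

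In each row the density of $\xi$ is within $O(\epsilon^2)$ of $Q\phi$ in $L^1$. This follows from (1) and Taylor's formula for the translates of $\phi$ and $P_i\phi$. In Setting III we use $s=5$ and keep terms up to order $n^{-1}$. This defines a polynomial $Q_n$ of degree at most six, free of $\vartheta$, such that $Q_n-1$ has $O(n^{-1/2})$ coefficients.

In each row $u$ has $O(e_k(\vartheta))$ coefficients, and wherever $\epsilon N(\xi)$ is small,
$$k^{1/2}(T_k-\vartheta)=w(\xi)-u(\xi)+O(\epsilon^2(1+\|\xi\|^2)),\qquad S=\sigma(\xi)+O(\epsilon).\tag{13}$$
To check this, note that the left sides are $Z_k-k^{-1/2}\gamma(\bar X)$ and $Z_k-\delta k^{-1/2}\gamma(\bar X)$.

- In Setting I, $k^{-1/2}\gamma(\bar X)=\gamma(\xi)$. The left sides are exactly $w(\xi)-\nu$ and $\sigma(\xi)-\nu$, so $\gamma$ is never expanded near its singularity.
- In Settings II and III, put $\Delta=k^{-1/2}+\|\vartheta-\theta\|$. Then $\bar X-\theta=O(\Delta(1+\|\xi\|))$ is small. Expand $\gamma$ about $\theta$, to order zero in II and to order one in III. The remainders are $O(\Delta^2(1+\|\xi\|))$ and $O(\Delta^3(1+\|\xi\|^2))$ respectively, as required.

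In particular, $U=O(N(\xi))$ wherever $\epsilon N(\xi)$ is small.

The affine function $\Lambda_0(t)=\Lambda(\vartheta+k^{-1/2}t)$ has $O(\epsilon)$ coefficients, and $\Lambda(Y)=\Lambda_0(S)$. By (13), the event $\{R_k\le\tau\}$ is $\{\xi\in B\}$ for a set $B$ of the form (6), with $y=x_0$ and $a=\Lambda_0(\sigma)/\kappa$. For the choices of $x_0$ and $\kappa$ made below, Lemma 2 gives
$$\mathbb P_\vartheta(R_k\le\tau)=\int_{\psi\le x_0}Q\phi+\int u^{\rm T}\nabla f(w)\,Q\,d\mu_{x_0}+\frac1\kappa\int\Lambda_0(\sigma)\,Q\,d\mu_{x_0}+O(\epsilon^2).\tag{14}$$

In Settings I and II take $x_0=x$, $\kappa=F'(x)$ and $\rho=\kappa^{-1}\int\sigma\,d\mu_x$. Since $Q-1$ has $O(\epsilon)$ coefficients, we may replace $Q$ by $1$ in both surface integrals. The last of them gives $\Lambda_0(\rho)$, because $\Lambda_0$ is affine. In Setting II the first two terms of (14) then sum to $\alpha+k^{-1/2}\Gamma$. In Setting I we have $\rho=r_\delta(x)$, and by (12) the first two terms sum to
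$$\alpha+k^{-1/2}h(x)-\nu^{\rm T}\int\{\nabla\psi-\nabla f(w)\}\,d\mu_x.$$
As $\Psi(z,\nu)=f(w(z+\nu)-\nu)$, the integrand is $\Psi_2(z,0)$. The integral is therefore $D(x)$.

In Setting III, $\int_{\psi\le y}Q_n\phi$ is continuous in $y\in I$ and equals $G(y)+O(n^{-1/2})$. So we can choose $x_0\to x$ at which it equals $\alpha$. Take
$$\kappa=\int Q_n\,d\mu_{x_0},\qquad \rho=\frac1\kappa\int\sigma Q_n\,d\mu_{x_0},\qquad b_n(\vartheta)=\int u^{\rm T}\nabla f\,Q_n\,d\mu_{x_0}.$$
Then $\kappa\to G'(x)>0$, $\rho$ is bounded, and $b_n$ is affine and $O(e_n)$. The three terms of (14) are $\alpha$, $b_n(\vartheta)$ and $\Lambda_0(\rho)$. ∎

## References

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* **74**, 457-468.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* **83**, 687-697.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49**, 1-24.

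Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley, New York.

Cheung, K. Y., Lee, S. M. S. and Young, G. A. (2006). Stein confidence sets based on non-iterated and iterated parametric bootstraps. *Statist. Sinica* **16**, 45-75.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75**, 661-671.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361-380. University of California Press.

Shimodaira, H. (2014). Higher-order accuracy of multiscale-double bootstrap for testing regions. *J. Multivariate Anal.* **130**, 208-223. arXiv:1312.6348.

Uryas'ev, S. (1994). Derivatives of probability functions and integrals over sets given by inequalities. *J. Comput. Appl. Math.* **56**, 197-223.
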